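# Loopy Belief Propagation is Complete for Inferning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned graphical model is useful only if one can run inference in it, and this often means loopy belief propagation (BP). Existing guarantees for this combination restrict the true distribution, for example to high girth graphs with correlation decay. This leaves open how much is lost by committing to BP.

We show that, up to polynomial factors, nothing is lost. Given an Ising model and any circuit that answers its conditional queries, we efficiently construct a second Ising model with additional hidden variables. It has exactly the same distribution on the original variables and girth above any given bound, and BP on it reproduces the answers to all queries within $\epsilon$. This holds for undamped parallel BP, from every initialization, after polynomially many iterations. Thus any efficient method for learning to answer queries can be made to return a high girth model for BP, with no additional samples. An analogous result holds for soft evidence.

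Convex variants of BP do not share this property. For an explicit tractable distribution on $p$ variables, they need models of size $2^{p^{\Omega(1)}}$ to handle soft evidence with constant accuracy.

## 1. Introduction

A graphical model is built once and then asked many questions. Each question fixes some of the variables and requests the conditional probability of another. Exact answers are usually too expensive, so one runs an approximation such as loopy BP. When the model is learned from data, what matters is whether the learner and the approximation *together* give answers close to those of the true distribution $p^*$. This joint problem is known as inferning.

For trees it is solved by the algorithm of Chow and Liu (1968), since BP is exact on the model it returns. Heinemann and Globerson (2014) extended this to models with high girth and correlation decay. Their learner returns such a model, and BP on it is accurate provided that $p^*$ is of the same type. They proposed treating other classes with inference guarantees in a similar manner.

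There are many such classes. They include weakly coupled models with short cycles (Weitz, 2006), determinantal processes (Kulesza and Taskar, 2012), and bipartite perfect matchings (Jerrum et al., 2004). Each has its own inference algorithm, and these algorithms look nothing like BP on a single model.

One may try to keep BP and compensate by changing the model. On a fixed graph this fails, since some marginals are not stable BP beliefs for any parameters, even without evidence (Pitkow et al., 2011; Heinemann and Globerson, 2011). Wainwright (2006) showed that it can help to fit a deliberately wrong model for use with a convex variant of BP, although the resulting error need not vanish. The basic question thus remains: *which distributions have a model of reasonable size on which BP answers every query correctly?*

Our answer is that, once hidden variables are allowed, computational tractability is the only requirement. Specifically:

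- Any circuit for answering queries can be replaced by BP on a polynomial size Ising model of high girth. One model serves all $3^p$ queries, and BP succeeds from every initialization. The model can also be given exactly the visible distribution of any prescribed Ising model (Theorem 3). Hence inference in an Ising model has small circuits if and only if BP solves it quickly on some small equivalent model.
- The analogous statement holds for soft evidence, where the Bethe approximation also recovers the probability of the evidence (Theorem 4).
- The soft evidence statement is false for convex BP, whatever hidden variables and potentials are used (Theorem 5).

The difficulty is that an undirected model has no separate inputs and outputs. The node that receives evidence in one query must report the answer in another, so every answer feeds back into the computation that produced it. We therefore encode the inference algorithm as an energy whose stationary points are all nearly optimal, and then build a graph on which BP descends this energy.

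Several ingredients have precedents. Hopfield (1984) used the mean field energy as a Lyapunov function, and the reduction of BP to mean field on weak edges is classical. Šíma and Orponen (2003) showed that symmetric networks can simulate general computations from a prescribed initial state. Fearnley et al. (2024) encode circuits by squared penalties whose residuals carry the gradient. We use that device, but their weights vary exponentially with depth, whereas ours must stay polynomial. We also combine the shifted copies of Daskalakis et al. (2009) with the gluing of Taylor polynomials due to Whitney (1934).

## 2. Problem Formulation

An Ising model is a distribution on spins $X_u\in\{-1,+1\}$ of the form

$$\mathbb P(X)\propto \exp\Big(\sum_{uv}J_{uv}X_uX_v+\sum_u c_uX_u\Big).\tag{2.1}$$

Nodes $1,\dots,p$ are visible, and their marginal is the *visible law*. The *size* of the model is its number of nodes and edges plus $\sum|J_{uv}|+\sum|c_u|$. Polynomial size thus excludes exponentially large parameters.

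*Evidence* is a vector $h\in[-\infty,\infty]^p$ that is added to the visible fields. Equivalently, it multiplies the distribution by the likelihood

$$\lambda_h(X)=\exp\Big(-\sum_i(|h_i|-h_iX_i)\Big),\tag{2.2}$$

extended by continuity to infinite $h$. We write $P(h)=\mathbb E\lambda_h(X)$, and $\mathbb E[X\mid h]$ for the posterior mean. A *query* $q\in\{-1,0,1\}^p$ observes $X_i=q_i$ whenever $q_i\ne0$. It corresponds to $h=\lim_{\kappa\to\infty}\kappa q$.

By BP we mean the parallel, undamped iteration

$$\nu^{t+1}_{u\to v}=\operatorname{atanh}\Big(\tanh J_{uv}\,\tanh\big(c_u+h_u+\textstyle\sum_{w\ne v}\nu^t_{w\to u}\big)\Big),\tag{2.3}$$

with beliefs $\mu_u^t=\tanh(c_u+h_u+\sum_w\nu^t_{w\to u})$. The sums run over neighbors of $u$, and $h_u=0$ at hidden nodes.

**Definition 1.** *A model answers $h$ with $a\in\mathbb R^p$, to accuracy $\epsilon$ in time $T$, if $\max_{i\le p}|\mu_i^t-a_i|\le\epsilon$ for all real initial messages and all $t\ge T$.*

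In particular, every BP fixed point is then accurate, including the unstable ones.

For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm. We write

$$I(z)=\sum_a\Big[\tfrac{1+z_a}{2}\log(1+z_a)+\tfrac{1-z_a}{2}\log(1-z_a)\Big].$$

This function is 1-strongly convex, with $\nabla I=\operatorname{atanh}$ and $0\le I(z)\le|z|^2$. A point is *$\tau$-stationary* for a function if the gradient there has norm at most $\tau$.

## 3. The Free Energy Compilation Algorithm

Our Free Energy Compilation algorithm (FEC) receives a function $U$, which defines

$$E_h(m)=I(m)+U(m)-h\cdot m,\qquad E_h^*=\min_{m\in[-1,1]^p}E_h(m).\tag{3.1}$$

It returns one model on which BP nearly minimizes $E_h$ for every $h$. In Section 7 we choose $U$ so that the minimizer is the desired answer.

FEC first replaces $E_h$ by a *mean field energy* in more variables:

$$H_h(z)=I(z)-h\cdot m-c\cdot z-\tfrac12z^\top Wz+\text{const}.\tag{3.2}$$

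Here $z\in(-1,1)^N$, its first $p$ coordinates are $m$, and $W$ is symmetric. The diagonal of $W$ may be nonzero.

It then forms the *path model* of $(c,W)$. This depends on the girth bound $g\ge3$, a rate $\eta$, and integers $k,M$. Let $\alpha_0,\dots,\alpha_{k-1}$ be proportional to $(1-\eta)^j$ and sum to one. Create $N$ *core nodes* with fields $c_a$. For each $a\le b$ and $j<k$, join $a$ to $b$ by $M$ paths of length $g+j$, whose internal nodes are new and have zero field. For $a=b$ these paths are cycles. Give each path the weight

$$w=\alpha_jW_{ab}/M\quad(a\ne b),\qquad w=\alpha_jW_{aa}/(2M)\quad(a=b),\tag{3.3}$$

and choose couplings of equal magnitude along it with $\prod\tanh J=\tanh w$.

Every cycle in this graph contains a whole path, so the girth is at least $g$. Summing out a path between distinct nodes gives the coupling $w$, and summing out a cycle gives a constant. Therefore *the core nodes have exactly the Ising distribution with fields $c_a$ and couplings $W_{ab}$, $a\neq b$.*

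**Algorithm 1** Free Energy Compilation

```
Require: U, girth bound g, accuracy γ
  Form the function V of Eq. 4.1.
  Approximate V and its gradient by a program of small gain (Lemma 5).
  Convert the program to a mean field energy (c, W) (Lemma 4).
  If a visible law is prescribed, extend (c, W) as in Section 6.
  return the path model of (c, W), with η, k, M as in Lemma 3.
```

## 4. Assumptions on the Free Energy

We require three properties of $U$.

**A1:** $U$ is $C^2$ on $[-2,2]^p$, and $|U|,|\nabla U|,\|\nabla^2U\|\le\Lambda$, where $\Lambda\ge1$.

**A2:** A given algorithm evaluates $U$ and $\nabla U$ within any $\xi>0$, with probability at least $3/4$, in time polynomial in its input size and $1/\xi$.

**A3:** $I+U$ is convex on $[-1,1]^p$.

Throughout, "polynomial" means polynomial in the input size, $p$, $\Lambda$, $g$, the reciprocal of the requested accuracy, and $\log(1/\delta)$. Here $\delta$ is the probability that the construction fails. Our construction has a bounded number of stages, so a parameter that is polynomial in earlier parameters is again polynomial.¹

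Multiply $U$ by a smooth cutoff that equals one on $[-1,1]^p$ and is supported in $(-2,2)^p$. This leaves $E_h$ unchanged. After a polynomial increase in $\Lambda$, A1 and A2 hold on all of $\mathbb R^p$.

The visible nodes will communicate with the computation only through a buffer $x\in\mathbb R^p$. To this end, define

$$V(x)=\max_{v\in\mathbb R^p}\{U(v)-\Lambda|v-x|^2\},\tag{4.1}$$

$$G_h(m,x)=I(m)-h\cdot m+\Lambda|m-x|^2+V(x).\tag{4.2}$$

**Definition 2.** *A family of functions $H_h$ of $m$, $x$ and possibly further variables is $(\beta,\tau)$-faithful if, for every $h\in\mathbb R^p$:*

- *$H_h\ge G_h(m,x)-\beta$ throughout its domain.*
- *$H_h\le E_h^*+\beta$ at every $\tau$-stationary point.*

The following lemma says that nothing is lost by introducing the buffer. It is proved in Appendix A.

**Lemma 1.** *Assume A1–A3. Then $V$ vanishes outside $(-2,2)^p$, has a $2\Lambda$-Lipschitz gradient, and satisfies A2. The maximizer $\hat m(x)$ in Eq. 4.1 is unique, and with $d=|m-\hat m(x)|$,*

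$$\tfrac12\Lambda d^2\le G_h(m,x)-E_h(m)\le\tfrac32\Lambda d^2,\qquad|\nabla U(m)+2\Lambda(x-m)|\le3\Lambda d.\tag{4.3}$$

*Moreover, $G$ is $(6\sqrt p\,\tau,\tau)$-faithful for every $\tau\le1$.*

¹ Parameters are real numbers given by explicit formulas. Rounding them to polynomially many bits changes probabilities by an exponentially small relative error. In BP, the rounding is absorbed by the error term of Lemma 3.

## 5. Theoretical Analysis

This section establishes the basic guarantee of FEC.

**Theorem 1.** *Assume A1–A3 and let $0<\gamma\le1$. In polynomial time, FEC returns a polynomial size Ising model of girth at least $g$ and a polynomial time bound $T$. With probability at least $1-\delta$ they have the following property. For every $h\in\mathbb R^p$, every initialization and every $t\ge T$, some $m\in(-1,1)^p$ satisfies*

$$|(\mu^t_1,\dots,\mu^t_p)-m|\le\gamma,\qquad E_h(m)\le E_h^*+\gamma.\tag{5.1}$$

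We first show that BP on a path model descends the mean field energy. We then show that this energy can be made faithful, and finally read off the beliefs.

### 5.1. Descent of the Mean Field Energy

We need an inequality for one damped mean field step.

**Lemma 2.** *Let $\Phi(z)=I(z)-h\cdot z+Q(z)$, where $\|\nabla^2Q\|\le B$ and $B\ge1$. Set*

$$\mu=\tanh(h-\nabla Q(z)+e),\qquad\Delta=I(z)-I(\mu)-\nabla I(\mu)\cdot(z-\mu).$$

*Then $\Delta\ge|z-\mu|^2/2$, and for $0\le\eta\le1/(4B)$,*

$$\Phi(z+\eta(\mu-z))\le\Phi(z)-\eta\Delta/2+2\eta|e|^2.$$

The path model makes BP perform such steps. Weak paths make the cavity corrections negligible, and their different lengths average past beliefs, which supplies the damping.

**Lemma 3.** *Let $H$ be a mean field energy, $B=N+\sum|c_a|+\sum|W_{ab}|$, and $0<\tau\le1$. One can choose $1/\eta,k,M,T$ polynomial in $B,g,1/\tau$ so that BP on the path model has the following property. For every finite $h$, every initialization and every $t\ge T$, there are $z^t\in(-1,1)^N$ and $|e^t|\le\tau$ such that the core beliefs satisfy*

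$$\mu^t=\tanh(h+c+Wz^t+e^t),\qquad H_h(z^t)\le\tau+\sup\{H_h(z):|\nabla H_h(z)|\le\tau\}.$$

Both lemmas are proved in Appendix B.

### 5.2. An Energy without Spurious Stationary Points

The next lemma is the main construction. It is proved in Appendix D.

**Lemma 4.** *Assume A1–A3 and let $\beta>0$. With probability at least $1-\delta$, one can construct in polynomial time a $(\beta,\tau)$-faithful mean field energy in variables $z=(m,\sigma x,\dots)$. The quantities $B$, $1/\sigma$ and $1/\tau$ are polynomial. The only terms that involve $m$ are $I(m)-h\cdot m+\Lambda|m-x|^2$.*

The idea is to assign a variable to each gate of a circuit for $V$, and to penalize incorrect gates. In a general circuit the sensitivity to one gate grows exponentially with depth, and polynomial penalties cannot control it. We avoid this by performing all deep computation with smoothed minimum and negation gates, which never amplify a perturbation.

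### 5.3. Accuracy of the Beliefs

*Proof of Theorem 1:* Apply Lemma 4 with $\beta=\gamma^2/(441\Lambda)$, decreasing $\tau$ so that $\tau\le\beta$. Then apply Lemma 3, and let $m,x$ be read from $z^t$. We get $H_h(z^t)\le E_h^*+2\beta$. Hence, with some room to spare,

$$G_h(m,x)\le E_h^*+5\beta,\qquad\mu^t_{\rm vis}=\tanh(h+2\Lambda(x-m)+e),\quad|e|\le2\beta.\tag{5.2}$$

By Eq. 4.3, $E_h(m)\le E_h^*+5\beta$ and $d\le\sqrt{10\beta/\Lambda}$.

Put $m'=\tanh(h-\nabla U(m))$. The last inequality in Eq. 4.3 gives $|\mu^t_{\rm vis}-m'|\le3\sqrt{10\Lambda\beta}+2\beta$. Lemma 2, with $Q=U$, $e=0$ and $\eta=1/(4\Lambda)$, gives

$$E_h^*\le E_h(m)-|m-m'|^2/(16\Lambda).$$

Thus $|m-m'|\le\sqrt{80\Lambda\beta}$, and $|\mu^t_{\rm vis}-m|\le21\sqrt{\Lambda\beta}=\gamma$. ∎

## 6. FEC with a Prescribed Distribution

So far we have controlled the beliefs, but not the distribution that the model defines. The two can be set independently. The reason is that the diagonal of $W$ affects BP and does not affect the distribution. A node with a large negative diagonal entry transmits correlations as usual, but transmits almost nothing under BP.

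**Theorem 2.** *Given also an Ising model $\mathcal B$ with $p$ visible nodes, the model in Theorem 1 can be chosen to have exactly the visible law of $\mathcal B$.*

*Proof:* A hidden spin with couplings $\alpha$ and $\pm\alpha$ to two nodes induces the coupling $\pm\frac12\log\cosh2\alpha$ between them. Any coupling $J$ is obtained in this way with $\alpha\le|J|+1$. A pendant spin with coupling $\alpha$ and field $\pm\alpha$ likewise induces any field. We may therefore assume that $\mathcal B$ has no visible fields and no edges between visible nodes.

Take $H,\beta,\tau$ from the proof of Theorem 1. In the distribution of the core nodes, visible node $i$ has no field. Its only coupling is $2\Lambda/\sigma$, to its buffer node. Add a hidden spin that induces the opposite coupling between these two nodes. Also add the hidden nodes of $\mathcal B$, with all their fields and couplings. The visible law is now that of $\mathcal B$, whatever diagonal we give the new nodes.

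Let $u$ denote the new coordinates, and give each the diagonal entry $-L$. The energy becomes $H'=H+Y$, where

$$Y=I(u)+\tfrac L2|u|^2+Q(z,u).$$

Every monomial of the quadratic $Q$ contains a new coordinate. Hence, for a polynomial $B'$ that does not depend on $L$,

$$|Q|\le B'|u|,\qquad|\nabla_zQ|\le B'|u|,\qquad|\nabla_uQ|\le B'.$$

It follows that $Y\ge-B'^2/(2L)$ everywhere. At a $(\tau/2)$-stationary point of $H'$, taking the inner product of $\nabla_uH'$ with $u$ gives $|u|\le(B'+1)/L$. For polynomially large $L$ we then have $Y\le\beta$ and $|\nabla H|\le\tau$ at that point. So $H'$ is $(2\beta,\tau/2)$-faithful.

Apply Lemma 3 to $H'$. At times $t\ge T$ we obtain $H'_h\le E_h^*+3\beta$, and therefore $G_h\le E_h^*+5\beta$. Since $H_h\ge E_h^*-\beta$, we also have $Y\le4\beta\le1$. This forces $|u|\le2B'/L+\sqrt{2/L}$. For polynomially large $L$, the additional visible field $-\nabla_mQ$ thus has norm at most $\beta$. Eq. 5.2 holds, and the rest of the proof of Theorem 1 applies. ∎

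## 7. Accuracy on Probabilistic Queries

### 7.1. Conditional Queries

A *query circuit* is a Boolean circuit that maps each query $q$ to a vector $a(q)\in[-1,1]^p$, with $a_i(q)=q_i$ for observed $i$. Its answers need not be consistent with any distribution.

**Theorem 3.** *Given a query circuit $a$, an Ising model $\mathcal B$, and $g,\epsilon,\delta$, one can construct in polynomial time a polynomial size Ising model such that, with probability at least $1-\delta$:*

- *It has girth at least $g$ and the same visible law as $\mathcal B$.*
- *It answers every query $q$ with $a(q)$, to accuracy $\epsilon$ in polynomial time.*

The proof places a steep wall near $\pm1$. Only observed coordinates can cross it, so the energy can read the query from $m$.

*Proof:* Assume $\epsilon\le1$. Set $\omega=\epsilon/10$ and $b(q)=(1-4\omega)a(q)$. Let $\chi$ be a smooth step with values in $[0,1]$, equal to zero below $1-3\omega$ and to one above $1-2\omega$. Given $m$, draw a random query $\mathbf q$ with independent coordinates, where $\mathbf q_i=\operatorname{sign}m_i$ with probability $\chi(|m_i|)$ and $\mathbf q_i=0$ otherwise. Define

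$$U_1(m)=\omega^{-2}\,\mathbb E|m-b(\mathbf q)|^2,\qquad U(m)=U_1(m)+L\sum_i(|m_i|-1+4\omega)_+^3.$$

The expectation is multilinear in the probabilities $\chi(|m_i|)$. Hence $U_1$ and its first two derivatives have a polynomial bound $\Lambda_1$ on $[-2,2]^p$, and its value and gradient can be estimated by sampling. This gives A1 and A2.

Call $i$ *inner* if $|m_i|<1-3\omega$, and *outer* otherwise. Locally, the law of $\mathbf q$ does not depend on the inner coordinates. The inner block of $\nabla^2U_1$ is therefore $2\omega^{-2}\mathrm{Id}$, and

$$v^\top\nabla^2U\,v\ge2|v_{\rm in}|^2-2\Lambda_1|v_{\rm in}||v_{\rm out}|+(6\omega L-\Lambda_1)|v_{\rm out}|^2.$$

Choose $L$ so that $6\omega L\ge\Lambda_1^2+\Lambda_1+1$ and $3\omega^2L>\Lambda_1$. Then $U$ is 1-strongly convex, which gives A3.

Let $m^\circ$ minimize $E_h$ for $h=\kappa q$. It is an interior point. An unobserved coordinate cannot be outer, since then $\operatorname{sign}(m_i^\circ)\,\partial_iE_h\ge3\omega^2L-\Lambda_1>0$. For all large $\kappa$, every observed coordinate satisfies $q_im_i^\circ>1-\omega$. Thus $\mathbf q=q$ with probability one in a neighborhood of $m^\circ$.

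For unobserved $i$, the entropy and the wall both push $m_i$ toward zero. Stationarity therefore places $m_i^\circ$ between $0$ and $b_i(q)$, where the wall vanishes. Hence

$$2\omega^{-2}|m_i^\circ-b_i(q)|=|\operatorname{atanh}m_i^\circ|\le1/\omega,$$

and $|m_i^\circ-a_i(q)|\le5\omega$.

By Theorem 2 and strong convexity, the beliefs are within $\gamma+\sqrt{2\gamma}$ of $m^\circ$. Take $\gamma=\omega^2$. The model and $T$ do not depend on $\kappa$, and the beliefs at a fixed time are continuous in $h\in[-\infty,\infty]^p$. Letting $\kappa\to\infty$ completes the proof. ∎

This characterizes the Ising distributions that BP can handle.

**Corollary 1.** *For a family of visible laws of polynomial size Ising models, the following are equivalent:*

1. *Circuits of size $\mathrm{poly}(p,1/\epsilon)$ compute the conditional means for all queries within $\epsilon$.*
2. *The same laws are visible laws of models of size $\mathrm{poly}(p,1/\epsilon)$ that answer all queries correctly, to accuracy $\epsilon$ in time $\mathrm{poly}(p,1/\epsilon)$.*

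*Proof:* Theorem 3 gives one direction. Conversely, the update in Eq. 2.3 has a polynomial Lipschitz constant in the messages and parameters. Polynomially many iterations can thus be simulated with polynomially many bits. ∎

Theorem 3 uses no data. It therefore converts any polynomial time learner with a polynomial time query procedure into one that returns a high girth model for BP, using the same sample. The following example makes no assumption on $p^*$.

**Corollary 2.** *Fix $r\ge1$. For every $p^*$, a sample of size $n=O((2^r+r\log p+\log\frac1\delta)/\epsilon^2)$ suffices to learn, in polynomial time, a model of girth at least $g$ with the following property. With probability at least $1-\delta$, for all $S$ and $i\notin S$, the BP belief given $X_S$ at any time $t\ge T$ satisfies*

$$\mathbb E_{p^*}(X_i-\mu_i^t)^2\le\min_{A\subseteq S,\ |A|\le r}\mathbb E_{p^*}\operatorname{Var}(X_i\mid X_A)+\epsilon.$$

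*Proof:* For each $i$ and $|A|\le r$, fit a least squares table that predicts $X_i$ from $X_A$. Tables with entries in $[-1,1]$ have Rademacher complexity at most $\sqrt{2^r/n}$. A union bound over at most $p(p+1)^r$ pairs $(i,A)$ shows that all empirical losses are within $\epsilon/4$ of their expectations. Given a query, the circuit uses the table of least empirical loss among those with $A\subseteq S$. Apply Theorem 3 with accuracy $\epsilon/10$. ∎

When the influence of distant evidence decays on a bounded degree graph, a constant $r$ brings this bound close to the optimal loss. The sample size is then logarithmic in $p$, whereas the query guarantee of Heinemann and Globerson (2014) uses a sample at least linear in the number of edges. Their algorithm is much faster, and their guarantee is stated in KL divergence.

### 7.2. Soft Evidence

An *inference algorithm* for $p^*$ takes a finite $h$ and returns $\mathbb E[X\mid h]$ within $\xi$, with probability at least $3/4$. Its running time must be polynomial in its input size, $\|h\|_\infty$ and $1/\xi$. Here $p^*$ may be any distribution on $\{-1,1\}^p$.

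**Theorem 4.** *Given an inference algorithm for $p^*$, a number $R$, and $\mathcal B,g,\epsilon,\delta$, one can construct an Ising model such that, with probability at least $1-\delta$:*

- *It has girth at least $g$ and the same visible law as $\mathcal B$.*
- *It answers every $h\in[-\infty,\infty]^p$ that satisfies $P(h)\ge e^{-R}$ under $p^*$ with $\mathbb E_{p^*}[X\mid h]$, to accuracy $\epsilon$ in time $T$.*

*The construction time, the size and $T$ are polynomial, also in $R$.*

If $p^*$ is the visible law of $\mathcal B$, every assignment has probability at least $e^{-2\,\mathrm{size}(\mathcal B)}$. A polynomial $R$ then covers all evidence.

*Proof:* Let $F(h)=\log\mathbb E_{p^*}e^{h\cdot X}$. Then $\nabla F(h)=\mathbb E[X\mid h]$ and $0\preceq\nabla^2F\preceq p\,\mathrm{Id}$. For $0<\omega<1$, define the smoothed conjugate

$$\Gamma(m)=\max_u\{u\cdot m-F(u)-\omega|u|^2/2\}.$$

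The eigenvalues of its Hessian lie in $[1/(p+1),1/\omega]$. Define $I_\omega$ coordinatewise by $I_\omega(0)=I_\omega'(0)=0$ and $I_\omega''(z)=1/\max(1-z^2,\omega)$. On the cube, $I-I_\omega$ is convex and

$$0\le I-I_\omega\le p\int_{1-\omega}^1\operatorname{atanh}z\,dz\le2p\sqrt\omega.$$

Set $U=\Gamma-I_\omega$. Then A1 and A3 hold.

To verify A2, note that for $m\in[-2,2]^p$ the maximizer $u=\nabla\Gamma(m)$ satisfies $\|u\|_\infty\le3/\omega$. It is the fixed point of

$$u\mapsto u-\frac{\nabla F(u)+\omega u-m}{p+1}.$$

This map contracts by a factor $1-\omega/(p+1)$, so polynomially many calls to the inference algorithm approximate $u$. We obtain $F(u)=\int_0^1u\cdot\nabla F(su)\,ds$ by quadrature, and hence $\Gamma(m)$.

Apply Theorem 2. Let $h$ be finite with $P(h)\ge e^{-R}$, and let $m$ satisfy Eq. 5.1. Obtain $h'$ by clipping $h$ to $[-\kappa,\kappa]$, where $e^{-2\kappa}=\gamma e^{-R}$. Then $0\le\lambda_{h'}-\lambda_h\le\gamma P(h)$, so

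$$P(h')\le(1+\gamma)P(h),\qquad\|\nabla F(h')-\nabla F(h)\|_\infty\le2\gamma.$$

We bound the energy from both sides. Evaluating $E_h$ at $m^*=\nabla F(h)$, where $\Gamma(m^*)\le h\cdot m^*-F(h)$, gives

$$E_h^*+\|h\|_1\le-\log P(h)+2p\sqrt\omega.$$

On the other hand, $|h_i|-h_im_i\ge|h_i'|-h_i'm_i$. Strong convexity of $\Gamma$ therefore gives

$$E_h(m)+\|h\|_1\ge-\log P(h')-\frac{\omega|h'|^2}2+\frac{|m-\nabla F(h')-\omega h'|^2}{2(p+1)}.$$

Combining the two bounds,

$$|m-\nabla F(h')-\omega h'|^2\le2(p+1)\big(2\gamma+2p\sqrt\omega+\omega p\kappa^2/2\big).$$

Choose first $\gamma$ and then $\omega$ inverse polynomially small. This proves the claim for finite $h$. Truncating infinite entries only increases $P(h)$, so the general case follows by continuity. ∎

The theorem also controls the Bethe partition function $Z_{\rm B}(h)$, defined by optimizing the Bethe free energy over locally consistent marginals. For finite parameters the optimum is a BP fixed point (Yedidia et al., 2005). Its visible beliefs form a subgradient of the convex function $\log Z_{\rm B}$. Integrating from $0$ to $h$ gives

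$$\Big|\log\frac{Z_{\rm B}(h)}{Z_{\rm B}(0)}-F(h)\Big|\le\epsilon\|h\|_1\qquad\text{whenever }\|h\|_1\le R/2.\tag{7.1}$$

For example, let $X$ encode a uniform $n\times n$ permutation matrix. The approximation scheme of Jerrum et al. (2004) for nonnegative permanents provides an inference algorithm. With $h_{ij}=\frac12\log A_{ij}$ we have $\operatorname{per}A=n!\,e^{\sum h_{ij}+F(h)}$. Thus the Bethe approximation on one polynomial size model gives, within a factor $1+\epsilon$, the permanent of every matrix with entries in $[2^{-n},2^n]$. On the usual graph its worst case error is exponential in $n$ (Anari and Rezaei, 2019).

## 8. Comparison with Convex BP

Convex variants of BP have no spurious optima, so they might seem the natural way to obtain Theorem 4. We now show that they cannot achieve it.

**Definition 3.** *A convex scheme of size $s$ consists of a polytope $\mathcal L$ with at most $s$ variables and constraints, an affine map $m:\mathcal L\to[-1,1]^p$, and an objective*

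$$\Theta(\tau)=\theta(\tau)+\sum_{k\le s}c_k\,a_k(\tau)\log\frac{b_k(\tau)}{a_k(\tau)}.$$

*Here $\theta,a_k,b_k$ are affine, $0\le a_k\le b_k\le1$ on $\mathcal L$, and $0\le c_k\le s$. The scheme answers $h$ with $m(\tau)$, where $\tau$ maximizes $\Theta(\tau)+h\cdot m(\tau)$.*

This covers nonnegative combinations of entropies and conditional entropies on any region graph, with any hidden variables and potentials. Examples are junction trees, tree reweighted BP (Wainwright et al., 2005), and the convex free energies of Heskes (2006).

Our distribution is as follows. Let $d=\binom n2$, and let $\mathcal C\subset[-1,1]^d$ be the set of $n\times n$ correlation matrices, represented by their entries above the diagonal. Draw $Y$ uniformly from $\mathcal C$. Given $Y$, draw independent spins $X_{e,j}$ with mean $Y_e$, for each entry $e$ and each $j\le r=10^5d$. Let $p^*$ be the law of these $p=rd$ spins.

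**Theorem 5.** *This family has an inference algorithm, so Theorem 4 applies to it. However, for some $c>0$, no family of convex schemes of size less than $2^{p^c}$ gives all its posterior means within $1/4$ for every $\|h\|_\infty\le1/100$.*

We use three known results.

- A log-concave density on a convex body can be sampled in polynomial time, given oracles for both, when the ratio of the body's outer and inner radii and the range of the log density are polynomial (Lovász and Vempala, 2006).
- The relaxation of MAX-CUT to $\mathcal C$ has value at most $\mathrm{OPT}/0.878$ (Goemans and Williamson, 1995).
- For each $\xi>0$ there is $c'>0$ such that no linear programming relaxation of MAX-CUT with fewer than $2^{n^{c'}}$ inequalities has integrality gap below $2-\xi$ (Kothari et al., 2017, Corollary 1.3). Auxiliary variables are allowed, and the polytope may depend on $n$ but not on the instance.

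*Proof:* The posterior density of $Y$ is proportional to $\prod(\cosh h_{e,j}+Y_e\sinh h_{e,j})$ on $\mathcal C$. It is log-concave, and its logarithm varies by at most $2\|h\|_1$. The body $\mathcal C$ lies between centered balls of radii $1/\sqrt2$ and $\sqrt d$. Sampling $Y$ and averaging $(Y_e+\tanh h_{e,j})/(1+Y_e\tanh h_{e,j})$ is therefore an inference algorithm.

Now suppose that a scheme of size $s$ has accuracy $1/4$. Set $B=1000d$. For $\|u\|_1\le B$, use the evidence $h_{e,j}=u_e/r$, and let $S(u)=\max_{Y\in\mathcal C}u\cdot Y$. Jensen's inequality and Hoeffding's lemma give

$$0\le F(h)-\log\mathbb Ee^{u\cdot Y}\le B^2/(2r)=B/200.$$

Shrinking $\mathcal C$ by a factor of 100 toward a maximizer of $u\cdot Y$ gives

$$S(u)-B/50-d\log100\le\log\mathbb Ee^{u\cdot Y}\le S(u).$$

Hence $|F(h)-S(u)|\le B/40$.

Let $\Phi(u)$ be the optimal value of the scheme, with $\theta$ shifted so that $\Phi(0)=0$. Write $\bar m_e=\frac1r\sum_jm_{e,j}$. At an optimizer, $\bar m$ is a subgradient of $\Phi$. Integrating from $0$ to $u$ gives $|\Phi(u)-F(h)|\le B/4$.

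We next linearize the scheme. Replace each $a_k\log(b_k/a_k)$ by a variable $v_k$ subject to

$$0\le v_k\le a_k\log(1/t)+tb_k-a_k,\qquad t\in\{1/s^2,2/s^2,\dots,1\}.$$

Each right side is at least $a_k\log(b_k/a_k)$. For the smallest $t$ with $tb_k\ge a_k$, the excess is at most $1/s^2$. The resulting linear objective $\Theta'$ thus has an optimal value $\Phi'(u)$ within $1$ of $\Phi(u)$, and

$$|\Phi'(u)-S(u)|\le0.3B.\tag{8.1}$$

Add variables $y\in[-1,1]^d$ and the constraint

$$B\|y-\bar m(\tau)\|_\infty-\Theta'(\tau,v)\le0.3B.$$

This defines a polytope with $O(s^3+d)$ inequalities. By the minimax theorem, $y\in[-1,1]^d$ is in its projection exactly when $u\cdot y\le\Phi'(u)+0.3B$ for all $\|u\|_1\le B$. By Eq. 8.1, the projection contains $\mathcal C$, and hence every cut. Each of its points also satisfies $u\cdot y\le S(u)+0.6B$.

Given edge weights $w\ge0$ of total one, take $u=-Bw$. Since $\mathrm{OPT}\ge1/2$, every point of the projection satisfies

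$$\sum_ew_e\frac{1-y_e}2\le\frac{\mathrm{OPT}}{0.878}+0.3<1.74\,\mathrm{OPT}.$$

The lower bound for linear programs now applies with $\xi=1/4$. The theorem follows because $p=\Theta(n^4)$. ∎

## 9. Discussion

We asked what a learner gives up by returning a graphical model and answering queries with BP. With hidden variables, it gives up only polynomial factors in computation and an arbitrarily small error. Every efficient result on learning to answer queries is therefore also a result about high girth Ising models and BP. For soft evidence, the usual convex substitutes are provably weaker.

The results have clear limits. The polynomials are very large, and FEC is not proposed as a practical method. It needs an inference procedure as input, so it makes no new problem tractable. We prove that the visible beliefs become and remain accurate, but not that all messages converge. The lower bound uses soft evidence and does not cover semidefinite relaxations.

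Our models obtain their girth from long paths, and their accuracy does not come from correlation decay within a tree neighborhood. Some such departure is necessary. In a tree Ising model, the direction in which $X_1$ influences $X_3$ is fixed by the signs along the path between them, whatever the value of $X_2$. Answers determined by a tree neighborhood thus cannot approximate even $\mathbb E[X_3\mid X_1,X_2]=0.9X_1X_2$.

Two questions seem especially interesting. One is whether the theorems hold with bounded degrees and bounded couplings. The other is when models like ours can be found by training through BP directly, without first having another inference algorithm.

## Supplementary Material

### A. Proof of Lemma 1

The Hessian of $f(v)=U(v)-\Lambda|v-x|^2$ has eigenvalues in $[-3\Lambda,-\Lambda]$. Its maximizer $\hat m$ is therefore unique. Eq. 4.3 follows from the identities

$$G_h-E_h=f(\hat m)-f(m),\qquad\nabla f(m)=\nabla U(m)+2\Lambda(x-m).$$

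The point $\hat m$ is the fixed point of $v\mapsto x+\nabla U(v)/(2\Lambda)$, which contracts by a factor $1/2$. Hence $\hat m$ can be approximated efficiently and is 2-Lipschitz in $x$. Outside $(-2,2)^p$ it equals $x$. Since $\nabla V=2\Lambda(\hat m-x)=\nabla U(\hat m)$, the claims about $V$ follow.

Finally, $\nabla_xG_h=2\Lambda(\hat m-m)$ and $\nabla_mG_h=\nabla E_h(m)-\nabla f(m)$. At a $\tau$-stationary point we thus have $d\le\tau/(2\Lambda)$ and $|\nabla E_h(m)|\le5\tau/2$. The cube has diameter $2\sqrt p$, so A3 gives $E_h(m)\le E_h^*+5\sqrt p\,\tau$. Eq. 4.3 gives $G_h-E_h\le\tau$. ∎

### B. Proofs of Lemmas 2 and 3

*Lemma 2.* The bound on $\Delta$ is strong convexity of $I$. Use convexity of $I$, the Hessian bound on $Q$, and the identity $\nabla Q(z)-h=e-\nabla I(\mu)$. They show that $\Phi$ changes by at most

$$-\eta\Delta+\eta\,e\cdot(\mu-z)+\tfrac12\eta^2B|\mu-z|^2.$$

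Now $e\cdot(\mu-z)\le|e|\sqrt{2\Delta}\le\Delta/4+2|e|^2$, and the last term is at most $\eta\Delta/4$. ∎

*Lemma 3.* Set $\zeta=\tau/(5B)$ and $\eta=\zeta/(6Bg)$. Choose $M\ge6B^2/\zeta$, and choose $k$ so that $(1-\eta)^k\le\zeta/(6B)$. Let $t_0=2(g+k)$.

Consider a path of length $l$ and weight $w$ from $b$ to $a$. By Eq. 2.3, the message it delivers to $a$ at time $t\ge l$ is

$$\operatorname{atanh}\Big(\tanh w\,\tanh\big(\operatorname{atanh}\mu_b^{t-l}-\tilde\nu^{t-l}\big)\Big),$$

where $\tilde\nu$ is the message it delivers at its other end. This has magnitude at most $|w|$, regardless of the initialization. For $t\ge2l$ the same bound holds for $\tilde\nu^{t-l}$.

For $|y|\le1$, the number $\operatorname{atanh}(y\tanh w)$ lies between $y\tanh w$ and $yw$. Hence the message differs from $w\mu_b^{t-l}$ by at most $w^2+|w|^3/3\le2w^2$. Sum over all paths, counting both ends of each cycle. For $t\ge t_0$ this gives

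$$\Big|\operatorname{atanh}\mu^t-h-c-W\sum_j\alpha_j\mu^{t-g-j}\Big|\le2B^2/M.$$

Define $z^{t_0}=\mu^{t_0}$ and $z^{t+1}=(1-\eta)z^t+\eta\mu^t$. For $t\ge2t_0$, each coordinate of $\sum_j\alpha_j\mu^{t-g-j}$ is within $2(1-\eta)^k$ of that of $z^{t-g+1}$. The latter is within $2\eta g$ of that of $z^t$. Therefore

$$\mu^t=\tanh(h+c+Wz^t+e^t),\qquad|e^t|\le\zeta.$$

We next bound the starting energy, uniformly in $h$. Let $A(z)=I(z)-h\cdot m$ and $Q(z)=-c\cdot z-\frac12z^\top Wz$. For $t\ge t_0$, the bound on the messages gives $\|\nabla A(\mu^t)\|_1\le B$. By convexity, $A(\mu^t)\le\min A+2B$, and the same holds for the averages $z^t$. Since $|Q|\le B$ on the cube, $H_h(z^t)\le\min H_h+4B$.

Let $S$ be the supremum in the lemma. The minimizer of $H_h$ is interior, so $S\ge\min H_h$. Apply Lemma 2 at each time $t\ge2t_0$. There are two cases.

- If $\Delta\ge8\zeta^2$, the energy decreases by at least $2\eta\zeta^2$.
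- If $\Delta<8\zeta^2$, then $|z^t-\mu^t|\le4\zeta$. The gradient $\nabla H_h(\mu^t)=e^t+W(z^t-\mu^t)$ then has norm at most $5B\zeta=\tau$, so $H_h(\mu^t)\le S$. Moreover,
$$H_h(z^t)-H_h(\mu^t)\le\Delta+e^t\cdot(z^t-\mu^t)+\tfrac B2|z^t-\mu^t|^2\le20B\zeta^2.$$

Thus the energy drops by $2\eta\zeta^2$ whenever it exceeds $S+20B\zeta^2$. By Lemma 2 it never rises by more than $2\eta\zeta^2$ in one step. From time $T=2t_0+\lceil2B/(\eta\zeta^2)\rceil$ onward it is therefore at most $S+21B\zeta^2\le S+\tau$. ∎

### C. Two Approximation Lemmas

A *program* has inputs $(y_1,\dots,y_p)=x$ and gates

$$y_v=\phi_v(\ell_v(y_1,\dots,y_{v-1})),\qquad p<v\le n.$$

Its output is $y_n$. Each $\ell_v$ is affine. Each $\phi_v$ is an efficiently computable $C^3$ function whose derivative vanishes outside an interval. We require polynomial bounds on $n$, on the coefficients of $\ell_v$, on the endpoints of these intervals, and on $\phi_v$ and its first three derivatives.

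Given slopes $|d_v|\le\sup|\phi_v'|$, let $D$ be the strictly lower triangular matrix with rows $d_v\nabla\ell_v$ for gates and zero rows for inputs. The *gain* of the program is the supremum of $\|(\mathrm{Id}-D)^{-1}\|$ over all such slopes.

**Lemma 5.** *For any $\xi>0$ one can construct in polynomial time a program of polynomial gain such that, with probability at least $1-\delta$, its output $\tilde V$ satisfies $|\tilde V-V|\le\xi$ and $|\nabla\tilde V-\nabla V|\le\xi$ on $\mathbb R^p$.*

*Proof:* Fix a small $\rho\le1/(4(p+1))$. For $k=0,\dots,p$, grid $k$ cuts each coordinate axis at the points $4\rho(k+(p+1)j)$, $j\in\mathbb Z$, that lie in $[-3,3]$. This divides $\mathbb R^p$ into cells. On the unbounded cells $V$ vanishes.

*Selecting a grid.* For each coordinate $i$ and cut point $t$, create two gates. The *comparator* equals $\operatorname{sign}(x_i-t)$ when $|x_i-t|\ge\rho$. The *alarm* takes values in $[0,1]$. It equals one when $|x_i-t|\le3\rho/2$, and zero when $|x_i-t|\ge2\rho$.

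Let $\omega_k\in[0,1]$ be a fixed smooth function of the sum of the alarms of grid $k$. It equals one when this sum is zero, and zero when the sum is at least one. Each coordinate activates at most one alarm, and there are $p+1$ grids, so $\sum_k\omega_k\ge1$. Put $\pi_k=\omega_k/\sum_j\omega_j$. On the support of $\pi_k$, the comparators of grid $k$ are locally constant and identify the cell of $x$.

*Computing within a cell.* Build a Boolean circuit that maps these comparator bits to the coefficients of the first order Taylor polynomial of $V$ at the center of the cell, each within $\rho^2$. It returns zero on unbounded cells. By Lemma 1, a circuit of polynomial size suffices.

If the evaluator for $V$ is randomized, take medians of repeated runs and fix the random bits. The logarithm of the number of cells is polynomial. A union bound therefore makes all cells correct with probability at least $1-\delta$.

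*Smoothing the circuit.* Write the circuit with AND and NOT gates on $\pm1$. Let $\operatorname{clip}$ be the identity on $[-2,2]$, with slope at most one everywhere. Let $\psi$ have slope at most $1/2$ in magnitude, and be within $\kappa$ of $|u|/2$ on $[-4,4]$. Implement NOT by $\operatorname{clip}(-a)$, and AND by the two gates

$$s=\psi(a-b),\qquad y=\operatorname{clip}\big(\tfrac{a+b}2-s\big).$$

This approximates $\min(a,b)$, so each AND adds at most $\kappa$ to the largest error. For inverse polynomial $\kappa$, the coefficients decoded from the output bits have an additional error of at most $\rho^2$.

Let $A_k$ be the affine function with these coefficients. We evaluate it at a copy of $x$ that is smoothly clipped outside $[-3,3]^p$. The output of the program is

$$\tilde V=\sum_k\pi_kA_k.$$

All values are polynomially bounded. The sums, the reciprocal on $[1,p+1]$, and the products $ab=((a+b)^2-(a-b)^2)/4$ can thus be computed exactly in a bounded number of layers.

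*Accuracy.* On the support of $\pi_k$, the coefficients of $A_k$ are locally constant. There Taylor's theorem and the definition of $\pi_k$ give

$$|A_k-V|\le C\rho^2,\qquad|\nabla A_k-\nabla V|\le C\rho,\qquad|\nabla\pi_k|\le C/\rho,$$

where $C=\mathrm{poly}(p,\Lambda)$ does not depend on $\rho$. Since $\tilde V-V=\sum_k\pi_k(A_k-V)$, both errors in the lemma are at most $\mathrm{poly}(p,\Lambda)\rho$. Choose $\rho$ accordingly.

*Gain.* Suppose that $u=Du+r$. At an AND gate, for some $|d|\le1/2$ and $|d'|\le1$,

$$u_y=d'\big[(\tfrac12-d)u_a+(\tfrac12+d)u_b-r_s\big]+r_y.$$

Hence $|u_y|\le\max(|u_a|,|u_b|)+2\|r\|_\infty$. The same bound holds for $|u_s|$ and at NOT gates. So the Boolean part contributes only additive growth. The remaining gates form a bounded number of layers, each of which contributes a polynomial factor. Thus $|u|\le\mathrm{poly}\cdot|r|$. ∎

**Lemma 6.** *Let $b$ be a polynomially bounded integer. Let $f$ be an efficiently computable $C^3$ function that is polynomially bounded on $[-b-1,b+1]$, together with its first three derivatives. For any $\xi>0$ one can efficiently find a quadratic $q$, a number $w$ and points $t_j$ such that*

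$$\tilde f(u)=q(u)-\sum_j\log\cosh(w(u-t_j))$$

*satisfies $|\tilde f-f|\le\xi$ and $|\tilde f'-f'|\le\xi$ on $[-b,b]$. The number of terms and all parameters are polynomially bounded.*

*Proof:* After a cutoff, $f$ is supported in $[-b-1,b+1]$, and its first three derivatives are bounded by a polynomial $L\ge1$. Set $a=b+2$. For an integer $w\ge\max(a,L)$, put $C=aw^5$ and $\varphi(t)=Ct-f'(t)$. Then $\varphi'\ge C/2$, and $\varphi$ maps $[-a,a]$ onto $[-Ca,Ca]$.

Divide the latter interval into pieces of length $2w$, and let $t_j$ be the preimages of their midpoints. The function $s\mapsto\tanh(w(u-\varphi^{-1}(s)))$ has second derivative $O(w^2/C^2)$. The midpoint rule thus gives

$$\sum_jw\tanh(w(u-t_j))=\frac12\int_{-a}^a\tanh(w(u-t))\,(C-f''(t))\,dt+O(aw^4/C).$$

For $|u|\le b$, the term containing $C$ integrates to $Cu+O(Ce^{-4w})$. Integration by parts turns the other term into

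$$-\int\tfrac w2\operatorname{sech}^2(w(u-t))f'(t)\,dt=-f'(u)+O(L/w).$$

Take $q'(u)=Cu$, so that $\tilde f'=f'+O(L/w)$. Choose $q(0)$ so that $\tilde f(0)=f(0)$, and take $w$ polynomially large. ∎

### D. Proof of Lemma 4

We repeatedly use the following consequence of Definition 2. Suppose that $H$ is $(\beta,\tau)$-faithful and that $H'\ge H-\beta$, where $H'$ may have more variables or a smaller domain. Suppose also that $|\nabla H|\le\tau$ and $H'\le H+\beta$ at every $\tau'$-stationary point of $H'$. Then $H'$ is $(2\beta,\tau')$-faithful.

By Lemma 1, $G$ is $(\beta/32,\tau_0)$-faithful for an inverse polynomial $\tau_0$. We apply the above rule five times. In each step the new tolerance $\tau'\le1$ is inverse polynomial, and no choice depends on $h$.

**Step 1: Use a program.** Replace $V$ by the function $\tilde V$ of Lemma 5, with sufficiently small $\xi$. Let $A\ge1$ bound the gain.

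**Step 2: Free the gates.** Treat all of $y\in\mathbb R^n$ as variables. Set $r_v=y_v-\phi_v(\ell_v(y))$ for gates and $r_v=0$ for inputs. Replace $\tilde V(x)$ by

$$\Pi(y)=y_n+\tfrac K2|r|^2.$$

Let $\bar y$ be the exact evaluation of the program on $x$. By the mean value theorem, $y-\bar y=D(y-\bar y)+r$ for some admissible slopes. Hence $|y-\bar y|\le A|r|$, and $\Pi\ge\tilde V-A^2/(2K)$ everywhere.

Now let $D(y)$ use the actual slopes $\phi_v'(\ell_v(y))$, and put $R(y)=(\mathrm{Id}-D(y))^{-1}$. With $e_n$ the last coordinate vector,

$$\nabla\Pi=e_n+K(\mathrm{Id}-D(y))^\top r.\tag{D.1}$$

At a $\tau'$-stationary point of the new energy, the gate coordinates of $\nabla\Pi$ have norm at most $\tau'$. The inverse of the gate block of $\mathrm{Id}-D(y)$ is a block of $R(y)$, so it has norm at most $A$. Therefore

$$|r|\le2A/K,\qquad|y-\bar y|\le2A^2/K,\qquad\Pi\le\tilde V+4A^2/K.$$

Multiply Eq. D.1 by $R(y)^\top$ and keep the input coordinates. There $r$ vanishes, and the input block of $R(y)$ is the identity. We obtain

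$$|\nabla_x\Pi-(R(y)^\top e_n)_{\rm in}|\le A\tau'.$$

By the chain rule, $(R(\bar y)^\top e_n)_{\rm in}=\nabla\tilde V(x)$. Also,

$$\|R(y)-R(\bar y)\|\le A^2\|D(y)-D(\bar y)\|\le\mathrm{poly}/K,$$

where the polynomial does not depend on $K$. So $\nabla_x\Pi$ is as close to $\nabla\tilde V$ as required once $K$ and $1/\tau'$ are polynomially large. The gradient in $m$ is unchanged, and the rule applies.

**Step 3: Add entropy.** Restrict $y$ to $(-1/\sigma,1/\sigma)^n$ and add $I(\sigma y)\ge0$. We must exclude new stationary points near the boundary.

Let $H$ be the energy from Step 2. Then

$$y\cdot\nabla_yH=2\Lambda\,x\cdot(x-m)+y_n+K\sum_{v>p}\big(y_v-\phi_v(\ell_v)\big)\big(y_v-\phi_v'(\ell_v)(\ell_v-\ell_v(0))\big).$$

The functions $\phi_v(u)$, $\phi_v'(u)$ and $u\phi_v'(u)$ are polynomially bounded. Hence this expression is at least $|y|^2-B_1(|y|+1)$, for a polynomial $B_1$ that does not depend on $\sigma$.

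The added entropy contributes a nonnegative amount to the same inner product. Every $\tau'$-stationary point therefore has $|y|\le B_1+2$. At such a point the added term and its gradient are $O(\sigma^2(B_1+2)^2)$ for small $\sigma$. The rule applies with inverse polynomial $\sigma$.

**Step 4: Use a single nonlinearity.** Apart from entropies, the only terms that are not quadratic are multiples of $\phi_v(\ell_v)^2$ and $y_v\phi_v(\ell_v)$. Let $\Psi_v'=\phi_v$, and replace the latter by

$$\frac{\Psi_v(\ell_v+sy_v)-\Psi_v(\ell_v)}s=y_v\int_0^1\phi_v(\ell_v+tsy_v)\,dt.$$

On the box from Step 3, the errors in value and gradient are at most $s\cdot\mathrm{poly}$. Take $s$ inverse polynomially small.

Each remaining term is now a univariate function of an affine form in $y$. Apply Lemma 6 to each, on the range of that form. Their sum becomes a quadratic in $y$ minus $\sum_j\log\cosh a_j(y)$, with affine $a_j$. The errors in value and gradient are uniformly small, so the rule applies.

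**Step 5: Introduce hidden units.** Replace each $-\log\cosh a_j(y)$ by $I(u_j)-u_ja_j(y)$, with a new variable $u_j\in(-1,1)$. The minimum over $u_j$ is the original term, attained at $u_j=\tanh a_j(y)$.

At a $\tau'$-stationary point, $|\operatorname{atanh}u-a(y)|\le\tau'$, and hence $|u-\tanh a(y)|\le\tau'$. By convexity the energy exceeds its previous value by at most $\tau'^2$. Its gradient in $y$ changes by at most $\tau'\sum_j|\nabla a_j|$. The rule applies once more.

In the coordinates $z=(m,\sigma y,u)$, the result is $I(z)-h\cdot m$ plus a quadratic with polynomially bounded coefficients. It is therefore a mean field energy. Since $\sigma\le1$, this change of coordinates can only increase gradient norms, so faithfulness is preserved. No step changed the terms that involve $m$. ∎
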